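# Anytime-Valid Hypothesis Testing by Betting Against a Learned Null

Claude

*Autonomous unpublished manuscript*

## Abstract

A test by betting needs the null distribution to price its bets, and in practice this distribution is learned from reference data. The known guarantee adds to the type-I error a total-variation term that grows with the dimension and the time horizon. We remove both dependencies for bounded bets chosen without looking at the reference data. If the reference sample stays $r$ times larger than the test stream, betting against its empirical distribution obeys an error bound that holds forever, on any sample space, and tends to $\alpha$ as $r$ grows. For small bets the worst-case error is $\alpha^{r/(r+4)+o(1)}$, where 4 is the constant in Hardy's inequality. For conditional nulls with binary outcomes, we characterize all learners that admit a guarantee of this kind. Finally, we give necessary and sufficient conditions, over all learners, on the amount of reference data. There are three different thresholds, depending on what the bettor knows.

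## 1 Introduction

Sequential tests often compare new data with a baseline that is known only through samples. Consider monitoring a new language model against a deployed one, whose behavior is recorded in a growing log. Let $Z_t$ be everything observed about the new model at step $t$, such as a batch of labeled and unlabeled examples, and let $P$ be its law under the baseline. We wish to test

$$H_0:\quad Z_1,Z_2,\ldots\ \text{are i.i.d. from }P .$$

The law $P$ is unknown. At step $t$ we hold reference observations $R_1,\dots,R_{m_t}$, drawn i.i.d. from $P$ independently of the test stream, and fit an estimate $\hat P_t$ to them. Tenzer, Tolochinsky and Romano (2026) choose a positive score $K_t$, computed from a model's predictions, and use

$$\hat e_t=\frac{K_t(Z_t)}{\mathbb E_{\hat P_t}[K_t]},\qquad \hat S_t=\prod_{j\le t}\hat e_j. \tag{1}$$

The test rejects once $\hat S_t\ge1/\alpha$. Their Theorem 3.4 bounds its type-I error up to time $T$ by

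$$\alpha+d_{TV}\big(P^{\otimes T},\ \hat P_1\otimes\cdots\otimes\hat P_T\big). \tag{2}$$

They leave open the problem of bounding the excess in general.

The distance in (2) cannot provide such a bound. It equals one when $P$ is continuous and $\hat P_t$ is an empirical distribution. Even for coin flips it tends to one when $m_t$ grows linearly, whatever the learner (see Appendix A.5). Yet the purpose of an anytime-valid test is to run without a horizon. We therefore ask: *when does a test that bets against a learned null remain valid forever?*

### Preview of the Approach and Main Contributions

Call the bets *blind* if they are chosen without looking at the data used to fit the null. They may depend in any way on past test data and on independent information, including a second null sample. Blindness thus costs one sample split.

Our first contribution (Section 3.2) is a finite-sample, horizon-free and dimension-free bound for blind bets. Suppose that $\hat P_t$ is the empirical distribution, $m_t\ge rt$, and $\sup K_t\le B\inf K_t$. Then

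$$\mathbb P_{H_0}(\exists t:\hat S_t\ge1/\alpha)\ \le\ \Psi_s(\alpha):=\Big(\alpha\,e^{5s\sqrt{\log(1/\alpha)}}\Big)^{1/(1+s^2)},\qquad s^2=\frac{4B^4}{r}. \tag{3}$$

The constant 4 is sharp. A fit that gradually forgets old data lowers it to $1+1/r$, and no learner lowers it below 1 (Section 4.1).

Our second contribution (Section 3.3) concerns conditional nulls with binary outcomes, fitted by an arbitrary learner. Total variation requires the sum of squared errors to be bounded. We show that what is necessary and sufficient is much weaker: the error must be sub-Gaussian along each fixed direction.

Our third contribution (Section 4.2) determines how much reference data is needed for binary observations:

| Strategies and nulls to be covered | Necessary and sufficient | For $m_t\asymp t(\log t)^\beta$ |
|---|---|---|
| Blind, every $P$ | $\inf_t m_t/t>0$ | $\beta\ge0$ |
| Using all the data, almost every $P$ | $\sum_t t/m_t^2<\infty$ | $\beta>1/2$ |
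| Using all the data, every $P$ | $\sum_t 1/m_t<\infty$ | $\beta>1$ |

When a condition fails, every learner can be driven to a false rejection with probability one.

## 2 Background and related work

### 2.1 Testing by betting and blind bets

Let $\mathcal F_0$ contain side information independent of both streams. Put $\mathcal F_t=\mathcal F_0\vee\sigma(Z_1,\dots,Z_t)$, and let $R$ denote all the reference data. A strategy is *blind* if $K_t$ is $\mathcal F_{t-1}$-measurable. It is *$B$-bounded* if $0<\sup K_t\le B\inf K_t$ for all $t$. For example, the score $\sum_i\exp(\gamma\tilde y_i)$ of Tenzer et al., with binary predictions $\tilde y_i$, is $e^\gamma$-bounded.

Throughout, $m_t\geq 1$ is deterministic and nondecreasing, $\ell=\log(1/\alpha)$, and $C$ denotes a universal constant.

If $\hat P_t=P$, then $\hat S_t$ is a nonnegative martingale and Ville's inequality gives level $\alpha$. With a learned null this argument breaks down. The same estimation error enters every step, and the time of rejection depends on that error.

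### 2.2 Related work

Bounds like (2) were proved for the conditional randomization test by Berrett et al. (2020), and for sequential model-X tests by Grünwald, Henzi and Lardy (2024). Berrett et al. also show that their bound is essentially attained by a statistic that depends on both the true and fitted laws. Such a statistic is not blind.

Niu et al. (2024) obtain asymptotic validity for particular fixed-sample statistics with fitted nulls. Massiani, Schulze and Mollenhauer (2026) develop asymptotic e-processes, and Regis and Serra (2026) calibrate an e-process on baseline data. West (1996) computed how recursive refitting changes the asymptotic variance of an out-of-sample average, a fixed-time relative of our exponent. To our knowledge, no earlier result gives a finite-sample, horizon-free and dimension-free guarantee for (1).

One can also obtain exact validity by changing the test. Examples are two-sample betting (Shekhar and Ramdas, 2024; Ramdas, 2026) and calibration on independent null trajectories (Ding et al., 2026). We analyze the plug-in wealth itself. This matters most for conditional nulls, where true null draws at the observed covariates are usually unavailable.

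Our proofs use the Hardy–Copson inequality (Hardy, Littlewood and Pólya, 1952, Chapter IX), Yurinskii's martingale method in the form of Pinelis and Sakhanenko (1985), and a randomization in the spirit of Maurey's empirical method. Section 4.2 builds on the ideas of Kakutani (1948) and Dawid (1984) for comparing forecasts.

## 3 The Method: Blind Bets Against a Learned Null

All proofs appear in Appendix A.

### 3.1 A Perturbed Ville Inequality

We compare $\hat S_t$ with the wealth $\prod_{j\le t} e_j$ obtained by placing the same bets against the true null. A power $\gamma<1$ of this wealth has a negative drift, proportional to the variance of the bets. The next result uses that drift to absorb the estimation error.

**Proposition 3.1.** *Let $R$ be independent of $\mathcal F_\infty$. Let $e_t>0$ be $\mathcal F_t$-measurable, let $v_t\ge0$ be $\mathcal F_{t-1}$-measurable, and put $V_t=\sum_{j\le t}v_j$. Suppose that $0\le\hat S_t\le e^{L_t}\prod_{j\le t}e_j$, where $\hat S_t$ and $L_t$ are $\mathcal F_t\vee\sigma(R)$-measurable and $L_0=0$. Assume that, for some $s>0$:*

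*(a) for all $t$ and $\gamma\in(0,1)$,*
$$\mathbb E[e_t^\gamma\mid\mathcal F_{t-1}]\le e^{-\gamma(1-\gamma)v_t/2};$$

*(b) for all $H$ and $0\le q\le s^{-2}$,*
$$\mathbb E\Big[\exp\big(q\max_{0\le t\le H}L_t\big)\,\Big|\,\mathcal F_\infty\Big]\le\exp\big(qs\sqrt{V_H}+q^2s^2V_H/2\big).$$

*Then $\mathbb P(\exists t:\hat S_t\ge1/\alpha)\le\Psi_s(\alpha)$ for every $\alpha\in(0,1)$.*

In particular, rejecting when $\log\hat S_t\ge\big(\sqrt{(1+s^2)\ell}+5s\big)^2$ is anytime valid at level $\alpha$.

### 3.2 Validity on Any Sample Space

Consider weighted empirical nulls $\hat P_t=\sum_{i\le m_t}w_{ti}\delta_{R_i}$, where the weights are deterministic, nonnegative and sum to one. When $Z_t$ is a batch, so is each $R_i$. We say that the weights have *reuse at most $\rho$* if, for all finitely supported $c\ge0$ and all integers $p\ge2$,

$$\sum_i\Big(\sum_tw_{ti}c_t\Big)^p\le\frac{p!}{2}\rho^{p-1}\sum_tc_t^p,\qquad\text{and}\qquad\sum_t\Big(\sum_iw_{ti}^2\Big)^2\le4\rho. \tag{4}$$

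**Theorem 3.2.** *Let $P$ be any distribution on any measurable space, and let the weights have reuse at most $\rho$. Every blind $B$-bounded strategy satisfies*

$$\mathbb P_{H_0}(\exists t:\hat S_t\ge1/\alpha)\le\Psi_s(\alpha),\qquad s^2=B^4\rho .$$

**Proposition 3.3.** *Condition (4) holds in the following cases.*

1. *Growing sample: $\hat P_t$ is the empirical distribution of $m_t\ge rt$ observations, for any real $r>0$. Here $\rho=4/r$.*
2. *Fixed sample: $\hat P_t$ is the empirical distribution of the same $m$ observations, and the test ends at time $T$. Here $\rho=T/m$.*
3. *Forgetting: $r$ new observations, with empirical distribution $\hat Q_t$, arrive at step $t$, and $\hat P_t=(1-\eta_t)\hat P_{t-1}+\eta_t\hat Q_t$ with $\eta_t=(r+1)/(t+r)$. Here $\rho=(r+1)/r^2$.*

The first case gives (3). Some bound on the scores is needed.

**Proposition 3.4.** *Let $P$ be uniform on $[0,1]$, and let $\hat P_t$ be the empirical distribution of $rt$ observations, for an integer $r$. There are deterministic positive scores for which $\sup_t\hat S_t=\infty$ almost surely under $H_0$.*

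### 3.3 Conditional Nulls and Arbitrary Learners

We next treat hypotheses about a binary outcome given covariates. Condition on the test covariates, and suppose that under the null the outcomes $Y_t\sim\mathrm{Ber}(\theta_t)$ are independent, with $\theta_t(1-\theta_t)\ge\nu>0$. This covers hypotheses about $Y\mid X$. It also covers model-X testing with a binary treatment, which then plays the role of $Y_t$.

Let $\hat\theta_t$ be any function of independent reference data $R$, such as a fitted regression evaluated at the $t$-th covariate. Blind stakes $\lambda_t\in[-\frac12,\frac12]$ may depend on the test covariates and on past outcomes. The wealth is

$$\hat S_t=\prod_{j\le t}\big(1+\lambda_j(Y_j-\hat\theta_j)\big)_+ .$$

Let $\|\cdot\|_{\psi_2}$ be the sub-Gaussian norm. Define the learner's *directional error* by

$$\Delta=\sup\Big\{\Big\|\sum_tc_t(\hat\theta_t-\theta_t)\Big\|_{\psi_2}:\ c\text{ deterministic and finitely supported},\ \|c\|_2=1\Big\}.$$

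**Theorem 3.5.** *For every learner with $\Delta<\infty$ and all blind stakes,*

$$\mathbb P_{H_0}(\exists t:\hat S_t\ge1/\alpha)\le\Psi_s(\alpha),\qquad s=C\Delta/\sqrt\nu .$$

*For learners with values in $[0,1]$, the following are equivalent.*

1. *$\Delta<\infty$.*
2. *There are $A,\gamma>0$ such that $\mathbb P_{H_0}(\exists t:\hat S_t\ge1/\alpha)\le A\alpha^\gamma$ for all $\alpha$ and all blind stakes.*
3. *There are $A,\gamma>0$ such that $\mathbb P_{H_0}(\hat S_T\ge1/\alpha)\le A\alpha^\gamma$ for all $\alpha$, all fixed $T$ and all deterministic stakes.*

For centered Gaussian errors, the distance in (2) is governed by the trace of the error covariance, and $\Delta^2$ by its largest eigenvalue. This is why the dimension and the horizon can disappear.

**Corollary 3.6.** *Let $b_0^2=\sum_t(\mathbb E\hat\theta_t-\theta_t)^2$. Then $\Delta\le C(b_0+L/\sqrt r)$ in each of the following cases.*

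1. *Stable learners: $\hat\theta_t$ uses the first $m_t\ge rt$ of a sequence of independent observations, and changing one of them moves $\hat\theta_t$ by at most $L/m_t$.*
2. *Least squares in any dimension, with $L=1$: reference covariates are fixed and reference outcomes are independent and binary. Throughout epoch $j$, the fit uses the $j$-th of a nested sequence of samples. Its Gram matrix $\Sigma_j\succ0$ satisfies $\Sigma_{j+1}\succeq2\Sigma_j$ and $\Sigma_j\succeq r\sum_{t\in\text{epoch }j}x_tx_t^\top$, where $x_t$ are the test covariates.*

The matrix conditions can be checked from the covariates, and $b_0=0$ when the linear model is correct.

## 4 Optimality Analysis in the Binary Case

In this section $Z_t$ takes two values, and a *learner* is any rule that computes $\hat P_t$ from $R_1,\dots,R_{m_t}$. We fix $B>1$ and consider only $B$-bounded strategies in (1).

### 4.1 Sharpness of the Exponent

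**Theorem 4.1.** *Let $m_t=rt$ for an integer $r$. For a given learner, let $\mathrm{err}(\alpha)$ be the supremum of the type-I error over all $P$ and all deterministic strategies.*

1. *For the empirical distribution, $\mathrm{err}(\alpha)\ge\alpha^{r/(r+4)}$.*
2. *For every learner, $\mathrm{err}(\alpha)\ge\frac18e^{-4\sqrt\ell}\,\alpha^{r/(r+1)}$.*

The worst-case error of blind bets against the empirical null therefore lies between $\alpha^{r/(r+4)}$ and $\alpha^{r/(r+4B^4)-o(1)}$ as $\alpha\to0$. The two exponents agree as $B\downarrow1$. The lower bound is approached by ordinary stakes of size $\epsilon/\sqrt t$. With $r=4$, they turn a nominal level of $0.05$ into an error above $0.22$.

### 4.2 How Much Reference Data Is Needed

Let $P=\mathrm{Ber}(\theta)$, and take $\mathcal F_0$ to be trivial. A strategy is *informed* if $K_t$ may depend on $Z_1,\dots,Z_{t-1}$ and on $R_1,\dots,R_{m_t}$.

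A strategy is *safe at $\theta$* if $\sup_t\hat S_t<\infty$ almost surely under the null, so that its type-I error vanishes with $\alpha$. It *fails at $\theta$* if $\sup_t\hat S_t=\infty$ almost surely, so that its type-I error is one for every $\alpha$.

**Theorem 4.2.**

1. *If $\inf_tm_t/t>0$, some learner makes every blind strategy safe at every $\theta$. Otherwise, for every learner, some deterministic strategy fails at almost every $\theta$.*
2. *If $\sum_tt/m_t^2<\infty$, some learner makes every informed strategy safe at almost every $\theta$. Otherwise, for every learner, some informed strategy fails at almost every $\theta$.*
3. *If $\sum_t1/m_t<\infty$, some learner makes every informed strategy safe at every $\theta$. Otherwise, for every learner and almost every $\theta$, some informed strategy fails at $\theta$.*

The failing strategy in part 3 depends on $\theta$. The one in part 2 uses only the observed data. Consequently, under the linear schedule analyzed by Tenzer et al., no horizon-free guarantee can cover all rules that tune the score on the reference data.

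## 5 Conclusions and Future Work

A learned null can support an anytime-valid test while remaining at maximal total-variation distance from the truth. For bounded blind bets, a linearly growing reference sample is sufficient and, already for binary data, necessary.

Several questions remain. The exponent in (3) is shown to be sharp only for small bets, and we have not optimized the factor $B^4$ or the term $5s\sqrt\ell$. Theorem 3.2 assumes that the expectation under $\hat P_t$ is computed exactly, so its Monte Carlo version needs a separate analysis. Finally, the characterization of arbitrary learners covers only binary outcomes with probabilities bounded away from zero and one.

## References

- Berrett, T., Wang, Y., Barber, R. and Samworth, R. (2020). The conditional permutation test for independence while controlling for confounders. *JRSS B*.
- Dawid, A. P. (1984). Statistical theory: the prequential approach. *JRSS A*.
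- Ding, Y., Wei, L., Zhu, X. and Dai, W. (2026). Reference-null calibrated thresholds for e-processes with applications to conformal martingales. arXiv:2609.32678.
- Dubins, L. and Schwarz, G. (1988). A sharp inequality for sub-martingales and stopping-times. *Astérisque*.
- Grünwald, P., Henzi, A. and Lardy, T. (2024). Anytime-valid tests of conditional independence under model-X. *JASA*.
- Hardy, G., Littlewood, J. and Pólya, G. (1952). *Inequalities*. Cambridge.
- Jeulin, T. (1982). Sur la convergence absolue de certaines intégrales. *Séminaire de Probabilités XVI*.
- Kakutani, S. (1948). On equivalence of infinite product measures. *Ann. Math.*
- Massiani, P.-F., Schulze, S. and Mollenhauer, M. (2026). Asymptotic e-processes. arXiv:2604.19353.
- Niu, Z., Chakraborty, A., Dukes, O. and Katsevich, E. (2024). Reconciling model-X and doubly robust approaches to conditional independence testing. *Ann. Statist.*
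- Pinelis, I. and Sakhanenko, A. (1985). Remarks on inequalities for large deviation probabilities. *Theory Probab. Appl.*
- Ramdas, A. (2026). Log-optimal two-sample testing by betting. arXiv:2611.19062.
- Regis, M. and Serra, P. (2026). Return-to-baseline testing via empirically calibrated e-processes. arXiv:2606.01960.
- Shekhar, S. and Ramdas, A. (2024). Nonparametric two-sample testing by betting. *IEEE Trans. Inf. Theory*.
- Tenzer, Y., Tolochinsky, E. and Romano, Y. (2026). Semi-supervised hypothesis testing by betting on predictions. arXiv:2605.28533.
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
- West, K. (1996). Asymptotic inference about predictive ability. *Econometrica*.

## A Proofs

### A.1 Proofs for Subsection 3.1

**Proof of Proposition 3.1.** Fix $H$ and $\gamma\in(0,1)$. Put $u=(1-\gamma)/2$ and $\Xi=\max_{0\le t\le H}(L_t-uV_t)$.

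*Step 1: Separating the two streams.* The process
$$M_t=\prod_{j\le t}\frac{e_j^\gamma}{\mathbb E[e_j^\gamma\mid\mathcal F_{j-1}]}$$
is $\mathcal F_t$-measurable. By independence, it is also a mean-one martingale for the filtration $\mathcal F_t\vee\sigma(R)$. By (a), $\hat S_t^\gamma\le M_te^{\gamma(L_t-uV_t)}$.

Let $\tau$ be the smaller of $H$ and the first time that $\hat S_t\ge1/\alpha$. Markov's inequality and optional stopping give

$$\mathbb P\Big(\max_{t\le H}\hat S_t\ge\frac1\alpha\Big)\le\alpha^\gamma\,\mathbb E\big[M_He^{\gamma(L_\tau-uV_\tau)}\big]\le\alpha^\gamma\,\mathbb E\big[M_H\,\mathbb E[e^{\gamma\Xi}\mid\mathcal F_\infty]\big]. \tag{5}$$

*Step 2: Bounding $\Xi$.* Let $H(v)$ be the last $t\le H$ with $V_t\le v$. It is $\mathcal F_\infty$-measurable. For $q>0$ we have $e^{-quV_t}=\int_{V_t}^\infty que^{-quv}dv$, and hence

$$e^{q\Xi}\le\int_0^\infty que^{-quv}\exp\Big(q\max_{0\le t\le H(v)}L_t\Big)dv .$$

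For $y>0$, set $\vartheta=y/(1+y)$ and $q(y)=\vartheta(1-\gamma)/s^2\le s^{-2}$. Apply (b) and substitute $x=q(y)uv$:

$$\mathbb E[e^{q(y)\Xi}\mid\mathcal F_\infty]\le\int_0^\infty e^{-(1-\vartheta)x+\sqrt{2\vartheta x}}dx\le2(1+y)e^y .$$

The last step uses $\sqrt{2\vartheta x}\le(1-\vartheta)x/2+y$.

For $y\ge1$, the bound is at most $(4e)^y$. For $y<1$, we have $q(y)=2\vartheta q(1)$, so Jensen's inequality gives the bound $(4e)^{2\vartheta}$. In both cases $\mathbb E[e^{q(y)\Xi}\mid\mathcal F_\infty]\le e^{5y}$.

*Step 3: Choosing the parameters.* Let $\gamma_*=1/(1+s^2)$ and $\gamma=1/(1+s^2+s^2/y)$. Then $q(y)=\gamma$ and $\gamma\ge\gamma_*-\gamma_*^2s^2/y$. So (5) is at most
$$\alpha^{\gamma_*}\exp(\gamma_*^2s^2\ell/y+5y).$$
Take $y=\gamma_*s\sqrt\ell/2$ and let $H\to\infty$. ∎

### A.2 Proofs for Subsection 3.2

For $B\ge1$, $0<x\le B$ and $\gamma\in(0,1)$,

$$x^\gamma\le1+\gamma(x-1)-\gamma(1-\gamma)\frac{(x-1)^2}{2B}. \tag{6}$$

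Indeed, $1+\gamma(x-1)-x^\gamma=\gamma(1-\gamma)\int_1^x(x-u)u^{\gamma-2}du$. For $x\le1$, the integral is at least $(x-1)^2/2$. For $x\ge1$, it is at least $x-1-\log x\ge(x-1)^2/(2x)$.

**Proof of Theorem 3.2.** Rescaling $K_t$ does not change $\hat e_t$, so assume that $K_t=1+g_t$ with $\mathbb E_Pg_t=0$. Then $1/B\le K_t\le B$. Put $b=B-1$ and $\sigma_t^2=\mathbb E_Pg_t^2$. Since $g_t$ is centered and lies in $[-b/B,b]$, we have $\sigma_t^2\le b^2/B$.

We apply Proposition 3.1 with

$$e_t=K_t(Z_t),\qquad v_t=\sigma_t^2/B,\qquad L_t=-\sum_{j\le t}\log(1+\delta_j),\qquad\delta_t=\sum_iw_{ti}g_t(R_i).$$

Condition (a) follows from (6). To check (b), condition on $\mathcal F_\infty$. By blindness the functions $g_t$ are now fixed, while the $R_i$ remain i.i.d. All sums over $t$ below stop at $H$. Write $U=\sum_t\sigma_t^2=BV_H$ and $F=\max_{0\le t\le H}L_t$.

*Step 1: Using each reference point only once.* Let $a_i=\sum_tw_{ti}\sigma_t$. For each $i$ with $a_i>0$, independently draw a time $J_i$ with $\mathbb P(J_i=t)=w_{ti}\sigma_t/a_i$. Set

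$$\xi_t=-\sum_{i:J_i=t}a_i\,g_t(R_i)/\sigma_t .$$

Then $\mathbb E[\xi_t\mid R]=-\delta_t$ almost surely. Given the $J_i$, the variables $\xi_t$ are independent and centered. Their total variance is $\sum_ia_i^2$, which is at most $\rho U$ by (4).

For independent centered variables, the expected maximum of the partial sums is at most the square root of the total variance (Dubins and Schwarz, 1988). To see this, let $G_t$ be the running maximum minus the current sum. Then $G_t=(G_{t-1}-\xi_t)_+$, so $\mathbb EG_H^2\le\sum_t\mathbb E\xi_t^2$, while $\mathbb EG_H$ is the expected maximum. Jensen's inequality now gives

$$\mathbb E\max_{0\le t\le H}\Big(-\sum_{j\le t}\delta_j\Big)\le\mathbb E\max_{0\le t\le H}\sum_{j\le t}\xi_j\le\sqrt{\rho U}.$$

*Step 2: The mean of $F$.* For $1+\delta\ge1/B$ we have $-\log(1+\delta)\le-\delta+B\delta^2/2$. By Cauchy–Schwarz and the second part of (4),

$$\sum_t\mathbb E\delta_t^2=\sum_t\sigma_t^2\sum_iw_{ti}^2\le\frac b{\sqrt B}\sqrt{4\rho U}.$$

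Therefore $\mathbb EF\le(1+b\sqrt B)\sqrt{\rho U}\le B^{3/2}\sqrt{\rho U}=s\sqrt{V_H}$.

*Step 3: Concentration of $F$.* Let $F_i$ be obtained from $F$ by replacing $g_t(R_i)$ with zero for every $t$. Then $F_i$ does not depend on $R_i$. All arguments of the logarithms remain at least $1/B$, so

$$|F-F_i|\le h_i(R_i),\qquad h_i(z)=B\sum_tw_{ti}|g_t(z)| .$$

Put $\zeta_i=\mathbb E[F-F_i\mid R_1,\dots,R_i]$. Then $|\zeta_i|\le h_i(R_i)$, and the $i$-th Doob martingale difference of $F$ is $\zeta_i-\mathbb E[\zeta_i\mid R_1,\dots,R_{i-1}]$.

Let $\phi(x)=e^x-1-x$. Since $\log x\le x-1$ and $\phi(x)\le\phi(|x|)$, the conditional log-moment generating function of this difference is at most $\mathbb E_P\phi(qh_i)$. Expand $\phi$, and apply (4) for each $z$ with $c_t=|g_t(z)|$:

$$\log\mathbb Ee^{q(F-\mathbb EF)}\le\sum_{p\ge2}\frac{q^p}{p!}\,\mathbb E_P\sum_ih_i^p\le\frac U2\sum_{p\ge2}(qB)^p\rho^{p-1}b^{p-2}=\frac{q^2B^2\rho U}{2(1-qBb\rho)}.$$

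For $q\le s^{-2}$ we have $qBb\rho\le b/B$. The series therefore converges, and its sum is at most $q^2B^3\rho U/2=q^2s^2V_H/2$. Together with Step 2, this proves (b). ∎

**Proof of Proposition 3.3.** *Case 1.* Put $m_0=0$ and $\Gamma_t=\sum_{j\ge t}c_j/m_j$. Summation by parts shows that the first sum in (4) equals

$$Q=\sum_t(m_t-m_{t-1})\Gamma_t^p=\sum_tm_t(\Gamma_t^p-\Gamma_{t+1}^p).$$

Since $m_t\ge rt$ and $\Gamma_t$ is nonincreasing, $Q\ge r\|\Gamma\|_p^p$. By convexity and Hölder's inequality,

$$Q\le p\sum_tc_t\Gamma_t^{p-1}\le p\|c\|_p(Q/r)^{1-1/p}.$$

Hence $Q\le p^pr^{1-p}\|c\|_p^p$, and induction gives $p^p\le\frac{p!}24^{p-1}$. For the second condition,
$$\sum_tm_t^{-2}\le\int_0^\infty\max(1,rx)^{-2}dx=2/r.$$

*Cases 2 and 3.* If every column sum $\sum_tw_{ti}$ is at most $\rho$, Hölder's inequality gives $(\sum_tw_{ti}c_t)^p\le\rho^{p-1}\sum_tw_{ti}c_t^p$. Summing over $i$ proves the first condition.

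In Case 2 the column sums are $T/m$, and the second sum in (4) is $T/m^2$.

In Case 3, the $j$-th block of observations has weight $\eta_j\prod_{k=j+1}^t(1-\eta_k)$ at time $t$. The numbers $x_j=(j+r)/r$ solve $x_j=1+(1-\eta_{j+1})x_{j+1}$. Iterating this identity bounds the block's total weight by $\eta_jx_j=(r+1)/r$, shared equally among its $r$ points. The largest individual weight at time $t$ is $\eta_t/r$. So the second sum in (4) is at most $\sum_t\eta_t^2/r^2\le(r+1)^2/r^3\le2\rho$. ∎

**Proof of Proposition 3.4.** Let $K_t(z)=e^{a_tz}$, where $a_t=t(t+\sum_{j<t}a_j)$. Then
$$\log\hat e_t\ge a_t\big(Z_t-\max_{i\le rt}R_i\big)\ge-a_t.$$
Thus $\log\hat S_t\ge t$ whenever $Z_t\ge1-1/t$ and $\max_{i\le rt}R_i\le1-2/t$.

The events $\{\max_{i\le r2^{j+1}}R_i\le1-2^{1-j}\}$ have probabilities tending to $e^{-4r}$. By Kolmogorov's zero–one law, infinitely many occur almost surely. Each ensures the condition on $R$ for all $2^j\le t<2^{j+1}$. Given $R$, the second Borel–Cantelli lemma shows that $Z_t\ge1-1/t$ at infinitely many of these times. ∎

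### A.3 Proofs for Subsection 3.3

**Proof of Theorem 3.5.** Put $e_t=1+\lambda_t(Y_t-\theta_t)\in[\frac12,\frac32]$ and $c_t=\lambda_t/e_t$. Since $(1+x)_+\le e^x$,

$$\hat S_t\le e^{L_t}\prod_{j\le t}e_j,\qquad L_t=\sum_{j\le t}c_j(\theta_j-\hat\theta_j).$$

By (6), condition (a) holds with $v_t=\frac23\nu\lambda_t^2$. Also, $U:=\sum_{t\le H}c_t^2\le6V_H/\nu$.

Given $\mathcal F_\infty$, the $c_t$ are fixed. Hence $\|L_t-L_{t'}\|_{\psi_2}\le\Delta\,d(t,t')$, where $d(t,t')^2=\sum_{t'<j\le t}c_j^2$ for $t'\le t$. For a process with such increments, Dudley's inequality states that

$$\Big\|\max_{t\le H}|L_t|\Big\|_{\psi_2}\le C\Delta\int_0^{\sqrt U}\sqrt{\log(1+D(\epsilon))}\,d\epsilon ,$$

where $D(\epsilon)$ is the packing number under $d$ (van der Vaart and Wellner, 1996, Corollary 2.2.5). Here $D(\epsilon)\le1+U/\epsilon^2$, so the right side is at most $C\Delta\sqrt U$.

Every sub-Gaussian variable $X$ satisfies $\mathbb Ee^{qX}\le\exp(Cq\|X\|_{\psi_2}+Cq^2\|X\|_{\psi_2}^2)$ for $q\ge0$. This gives (b), and Proposition 3.1 gives the stated bound. Hence statement 1 implies statement 2, which trivially implies statement 3.

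Now assume statement 3. Fix a unit vector $c$ supported on $\{1,\dots,T\}$ and a number $x\ge1$. Use the stakes $\lambda_t=xc_t\mathbb 1\{|xc_t|\le\frac12\}$. The omitted coordinates of $c$ have $\ell_1$-norm at most $2x$. Thus

$$\sum_t\lambda_t(\theta_t-\hat\theta_t)\ge3x^2\quad\text{on}\quad E=\Big\{\sum_tc_t(\theta_t-\hat\theta_t)\ge5x\Big\}.$$

By Chebyshev's inequality, the independent event $\{\sum_t\lambda_t(Y_t-\theta_t)\ge-x^2\}$ has probability at least $3/4$. When both events occur, the inequality $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$ gives $\log\hat S_T\ge x^2$. Therefore $\mathbb P(E)\le\frac43Ae^{-\gamma x^2}$. The same holds for $-c$. This is a sub-Gaussian tail bound uniform in $c$, so $\Delta<\infty$. ∎

**Proof of Corollary 3.6.** Fix a unit vector $c$. The mean of $\sum_tc_t(\hat\theta_t-\theta_t)$ is at most $b_0$ in absolute value, so it remains to bound the centered sum.

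In Case 1, changing observation $i$ moves the sum by at most $L\sum_{t:m_t\ge i}|c_t|/m_t$. By Proposition 3.3 with $p=2$, the squares of these bounds sum to at most $4L^2/r$. McDiarmid's inequality completes this case.

In Case 2, the fitted values are $W\tilde Y$, where $\tilde Y$ lists the reference outcomes. By Hoeffding's inequality, it suffices to show that $\|WW^\top\|\le6/r$. Let $X_j$ be the matrix of test covariates in epoch $j$. Since the samples are nested, the $(j,k)$ block of $WW^\top$ for $j\le k$ is $X_j\Sigma_k^{-1}X_k^\top$. Its norm is at most
$$\|X_j\Sigma_k^{-1/2}\|\,\|X_k\Sigma_k^{-1/2}\|\le2^{-(k-j)/2}/r.$$
Finally, $\sum_{h\in\mathbb Z}2^{-|h|/2}<6$. ∎

### A.4 Proofs for Subsection 4.1

**Proof of Theorem 4.1.** Code the two values as $\pm1$.

*Part 1.* Let $P$ be uniform and $K_t(z)=1+\epsilon z/\sqrt t$. This strategy is $B$-bounded for small $\epsilon\le\frac12$. Let $U_j$ be the sum of the $r$ reference observations arriving at step $j$, and put
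$$\Gamma_j=r^{-1}\sum_{t\ge j}t^{-3/2}\sim\frac{2}{r\sqrt j}.$$
Use $\log(1+x)\ge x-x^2/2-|x|^3$ for the numerators in (1), and $\log(1+x)\le x$ for the denominators. Exchanging the order of summation gives

$$\log\hat S_T\ge\epsilon\sum_{t\le T}\Big(\frac{Z_t}{\sqrt t}-\Gamma_tU_t\Big)-\frac{\epsilon^2}2\sum_{t\le T}\frac1t-3\epsilon^3+\epsilon\,\Gamma_{T+1}\sum_{t\le T}U_t .$$

Set $T=\lfloor e^{u/\epsilon^2}\rfloor$ and let $\epsilon\to0$. By the law of the iterated logarithm, the last term tends to zero almost surely, uniformly for bounded $u$.

The first sum has independent, centered, uniformly bounded terms, and its variance is asymptotic to $(1+4/r)\log T$. By the functional central limit theorem, the right side converges in law on compact intervals to $\sqrt{1+4/r}\,W_u-u/2$, where $W$ is a Brownian motion. This process exceeds $\ell$ at some time with probability $e^{-\ell/(1+4/r)}=\alpha^{r/(r+4)}$. Apply the portmanteau theorem on $[0,u_0]$ and let $u_0\to\infty$.

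*Part 2.* Use $K_t(z)=e^{\lambda z}$ for $t\le T$, where $|\lambda|=\sqrt{2\ell/T}$, and let $T\to\infty$. Let $\hat\mu_t$ be the mean of $\hat P_t$. Hoeffding's lemma gives

$$\log\hat S_T\ge\lambda\sum_{t\le T}Z_t-\lambda\sum_{t\le T}\hat\mu_t-\ell .$$

Choose the sign of $\lambda$ so that $\lambda\sum_t\hat\mu_t\le0$ with probability at least $\frac12$ when the reference mean is zero. Let $\mathbb Q$ be the law under which the reference mean is zero and the test mean is $\lambda$. By the central limit theorem, $\mathbb Q(\lambda\sum_tZ_t\ge2\ell)\to\frac12$. By independence, $\mathbb Q(\hat S_T\ge1/\alpha)\ge\frac14-o(1)$.

Let $\mathbb P$ be the null under which both means equal $\lambda/(r+1)$. Under $\mathbb Q$, the log-likelihood ratio $\log(d\mathbb Q/d\mathbb P)$ of the first $T$ steps is a sum of independent terms. By Taylor expansion, its mean tends to

$$\frac{T\lambda^2}2\cdot\frac{r^2+r}{(r+1)^2}=\frac{r\ell}{r+1},$$

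and its variance tends to twice this value. By Chebyshev's inequality, the probability that it exceeds $r\ell/(r+1)+4\sqrt\ell$ has limit superior strictly below $\frac18$. Changing measure gives, for large $T$,
$$\mathbb P(\hat S_T\ge1/\alpha)\ge\tfrac18e^{-r\ell/(r+1)-4\sqrt\ell}.\qquad∎$$

### A.5 Proofs for Subsection 4.2

Let $\mathbb M$ be the joint law when $\theta$ is uniform on $[0,1]$ and both streams are i.i.d. $\mathrm{Ber}(\theta)$. Write $\hat\theta_t$ for the mean of $\hat P_t$. Under $\mathbb M$, the conditional mean of $Z_t$ given the data seen so far is

$$\bar\theta_t=\frac{1+\sum_{i\le m_t}R_i+\sum_{j<t}Z_j}{m_t+t+1}.$$

**Proof of Theorem 4.2: sufficiency.** Part 1 follows from (3).

For parts 2 and 3, take $\hat\theta_t=(1+\sum_{i\le m_t}R_i)/(m_t+2)$, and reveal the data in order of arrival. Define a comparison law by keeping the conditional distributions of the reference observations and replacing that of $Z_t$ by $\hat P_t$. Under the comparison law $\hat S_t$ is a martingale, so rejection has probability at most $\alpha$.

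Suppose that the relative entropy of the true law with respect to the comparison law is at most $I$ at every horizon. By data processing, the true rejection probability is then at most $(I+\log2)/\ell$, which vanishes with $\alpha$. By the chain rule and $\mathrm{KL}\le\chi^2$, it suffices to sum the expected one-step $\chi^2$-divergences.

For part 3, the true law is the null at a fixed $\theta$. If $X\sim\mathrm{Bin}(m,\theta)$, then $\theta\,\mathbb E(X+1)^{-1}\le1/(m+1)$. Applying this to both symbols gives

$$\mathbb E\chi^2(P\,\|\,\hat P_t)\le\frac{m_t+2}{m_t+1}-1\le\frac1{m_t}.$$

For part 2, the true law is that of the data under $\mathbb M$. Given $R_1,\dots,R_{m_t}$, the sum $\sum_{j<t}Z_j$ is beta-binomial and $\bar\theta_t$ has mean $\hat\theta_t$. The beta-binomial variance formula gives

$$\mathbb E\frac{(\bar\theta_t-\hat\theta_t)^2}{\hat\theta_t(1-\hat\theta_t)}=\frac{t-1}{(m_t+t+1)(m_t+3)}\le\frac t{m_t^2}.$$

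So $\sup_t\hat S_t<\infty$ almost surely under $\mathbb M$, and hence at almost every $\theta$. ∎

Necessity uses three facts. The first is a discrete form of a lemma of Jeulin (1982).

**Lemma A.1.** *Let $a_t\ge0$ with $\sum_ta_t=\infty$. If $\lim_{\eta\downarrow0}\limsup_t\mathbb P(D_t^2\le\eta a_t)=0$, then $\sum_tD_t^2=\infty$ almost surely.*

*Proof.* Suppose that $E=\{\sum_tD_t^2\le A\}$ has probability $2\pi_0>0$. Choose $\eta$ so that $\mathbb P(D_t^2\le\eta a_t)\le\pi_0$ for large $t$. Then $\mathbb E[D_t^2\mathbb 1_E]\ge\pi_0\eta a_t$ for large $t$. This contradicts $\sum_t\mathbb E[D_t^2\mathbb 1_E]\le A$. ∎

**Lemma A.2.** *Every function $\check\theta$ of $R_1,\dots,R_m$ satisfies $\mathbb M(|\check\theta-\theta|\le x)\le Cx\sqrt m$.*

*Proof.* Integrate over $\theta$ separately for each reference sequence. The probability is at most $2x\sum_{k=0}^m\binom mk\max_\theta\theta^k(1-\theta)^{m-k}$. The two end terms equal one. By Stirling's formula, the others are at most $C\sqrt{m/(k(m-k))}$, and these sum to at most $C\sqrt m$. ∎

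**Lemma A.3.** *Suppose that $Z_t$ has conditional mean $\hat\theta_t+D_t$ given the data seen so far. For small $c>0$, the scores $K_t(z)=1+cD_t(z-\hat\theta_t)$ are $B$-bounded, and $\hat S_t\to\infty$ almost surely on $\{\sum_tD_t^2=\infty\}$.*

*Proof.* The scores lie in $[1-c,1+c]$ and satisfy $\mathbb E_{\hat P_t}K_t=1$. Take $c\le\frac14$. Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le\frac12$, the conditional mean of $1/\hat e_t$ is at most $e^{-cD_t^2/2}$. Thus $\exp(\frac c2\sum_{j\le t}D_j^2)/\hat S_t$ is a nonnegative supermartingale, and it is almost surely bounded. ∎

**Proof of Theorem 4.2: necessity.**

*Part 3.* Take $D_t=\theta-\hat\theta_t$ and $a_t=1/m_t$. By Lemmas A.2 and A.1, $\sum_tD_t^2=\infty$ almost surely at almost every $\theta$. Apply Lemma A.3 at such a $\theta$. By Kakutani's theorem, the same divergence makes the distance in (2) tend to one.

*Part 2.* Take $D_t=\bar\theta_t-\hat\theta_t$ and $a_t=t/(m_t+t+1)^2$.

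We first check that $\sum_ta_t=\infty$. If $m_t\ge t$ eventually, then eventually $a_t\ge t/(9m_t^2)$. Otherwise $m_T<T$ for infinitely many $T$, and each such $T$ gives $\sum_{T/2\le t\le T}a_t\ge1/16$.

Given $\theta$ and $R$, the variable $(m_t+t+1)D_t$ is a constant plus a $\mathrm{Bin}(t-1,\theta)$ variable. The Berry–Esseen theorem and the reverse Fatou lemma give

$$\limsup_t\mathbb M(D_t^2\le\eta a_t)\le C\int_0^1\sqrt{\frac\eta{\theta(1-\theta)}}\,d\theta=C\pi\sqrt\eta .$$

Apply Lemmas A.1 and A.3 under $\mathbb M$. The resulting strategy uses only observed data, and it fails at almost every $\theta$.

*Part 1.* Put $T_0=0$, and choose times $T_j\ge2T_{j-1}$ with $m_{T_j}\le T_j/j^6$. Let $n_j=T_j-T_{j-1}\ge T_j/2$, and draw independent uniform signs $\varepsilon_j$. For $T_{j-1}<t\le T_j$, use

$$K_t(z)=e^{\lambda_tz},\qquad\lambda_t=\frac{\varepsilon_j\log B}{j\sqrt{n_j}}.$$

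These scores are $B$-bounded, and $\sum_t\lambda_t^2<\infty$. Let $\check\theta_j$ be the average of $\hat\theta_t$ over the $j$-th interval, and put $D_j=(\log B)\sqrt{n_j}(\theta-\check\theta_j)/j$. Hoeffding's lemma gives

$$\log\hat S_{T_J}\ge\sum_{t\le T_J}\lambda_t(Z_t-\theta)-\frac18\sum_t\lambda_t^2+\sum_{j\le J}\varepsilon_jD_j .$$

The first sum is an $L^2$-bounded martingale, so it converges almost surely. By Lemma A.2, $\mathbb M(|D_j|\le1)=O(j^{-2})$. Hence $\sum_jD_j^2=\infty$ almost surely.

The signs are independent of the $D_j$. A random-sign series whose squared coefficients have infinite sum is almost surely unbounded. By symmetry and the zero–one law, its limit superior is $+\infty$. Thus $\sup_t\hat S_t=\infty$ almost surely. By Fubini's theorem, some fixed sequence of signs gives a deterministic strategy that fails at almost every $\theta$. ∎
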